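# Identifying a given dynamic treatment strategy: An exact-counting lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical criteria for identifying a dynamic treatment strategy take account of the variables the strategy consults, but not of what it does with them. We ask how far such criteria can be improved. The setting is an influence diagram with finite-valued observed variables, a strictly positive observational distribution, and unobserved variables of unrestricted finite cardinality. We show that deciding whether the consequence of a given strategy is identifiable is complete for the exact counting class $\mathsf{C_=P}$. This holds even for binary observed variables and non-randomized strategies in which each action consults at most two earlier variables. With one in place of two, the non-randomized problem is solvable in polynomial time. Unless the polynomial hierarchy collapses, neither identifiability nor its failure therefore always has a short certificate. The proof rests on a necessary and sufficient condition: certain interactions of the strategy must vanish. For two families of diagrams we also find the exact worst-case error. In one of them it is governed by the best uniform polynomial approximation to the treatment rule.

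**Keywords:** Causal inference, computational complexity, dynamic treatment strategy, $G$-computation, influence diagram, interaction.

## 1. Introduction

Suppose that a patient receives a first treatment, undergoes three tests, and may then be given a second treatment. One proposed guideline gives the second treatment if any test is positive. Another gives it only if all are positive, and a third only if the tests disagree. To assess these guidelines we have observational records, in which the first treatment, the tests and the response were influenced by unrecorded variables. All three guidelines consult the same tests, so they have the same influence diagram. Yet we shall exhibit a simple diagram in which the consequence of the third is identifiable and those of the first two are not. In the same diagram the *difference* between the first two is identifiable.

Dawid and Didelez (2010), building on Robins (1986) and Pearl and Robins (1995), give a graphical check under which the consequence of a strategy can be computed by $G$-recursion. In their §11.5 they leave open the general question of which dynamic strategies are identifiable. For static strategies there is a complete graphical answer, computable in polynomial time (Huang and Valtorta, 2006; Shpitser and Pearl, 2006; see Kivva et al., 2022, on positivity). Our main result is a lower bound showing that, under a standard complexity assumption, no comparably simple answer exists for a given dynamic strategy.

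The closest earlier result is the sufficient condition of Tian (2008). Shpitser and Sherman (2018) prove it complete for the unrestricted class of strategies with prescribed inputs: when it fails, *some* strategy in the class is not identifiable. Shpitser and Sarkar (2017) point out that completeness can be lost for a restricted class, their example being a rule that ignores its input. The calculus of Correa and Bareinboim (2020) likewise represents a strategy by its arrows. As for lower bounds, Tikka, Hyttinen and Karvanen (2019) show that non-identifiability is NP-hard to decide when the diagram is supplemented by context-specific independence assumptions. We need no assumptions of that kind. Our bound is also stronger, since it places the problem outside the whole polynomial hierarchy unless that collapses, and we match it with an upper bound.

### 1.1 Exact counting

A decision problem belongs to $\mathsf{C_=P}$ if its answer is "yes" exactly when a sum $\sum_j t_j$ is zero. Here $j$ ranges over binary strings of polynomial length, and the integer $t_j$ is computable in polynomial time from $j$ and the input (Wagner, 1986; Fenner, Fortnow and Kurtz, 1994). The standard complete problem, under polynomial-time many-one reductions, is to decide whether a Boolean circuit $\Gamma$ is *balanced*:
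$$\sum_x(-1)^{\Gamma(x)}=0. \tag{1}$$
By guessing an exact count one sees that $\mathsf{PP}\subseteq\mathsf{NP}^{\mathsf{C_=P}}$. Toda (1991) proved that the polynomial hierarchy lies in $\mathsf{P}^{\mathsf{PP}}$. So the hierarchy collapses if it contains a $\mathsf{C_=P}$-complete problem.

### 1.2 Overview

Section 2 fixes the setting, and §3 characterizes the identifiable strategies. In §4 we apply the characterization to a family of diagrams that includes the example above. That family yields the lower bound in §5. Section 6 examines how large the error can be when identifiability fails. Two standard graphical lemmas are proved in the Appendix.

## 2. Strategies and their consequences

### 2.1 Diagrams and models

We use the framework of Dawid and Didelez (2010, §§6–7). A *diagram* $\mathcal D$ is a directed acyclic graph on covariates $\mathcal L$, actions $\mathcal A$ and unobserved variables $\mathcal U$, together with a regime indicator $\sigma$ that has arrows only into $\mathcal A$. The response $Y\in\mathcal L$ has no children. Each variable in $\mathcal V=\mathcal L\cup\mathcal A$ has a fixed finite set of values, which includes $0$ and $1$. We write $x=(l,a)$ for a configuration of $\mathcal V$, and $[\,\cdot\,]$ for an indicator.

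A *model* specifies finite sets of values for $\mathcal U$, and a conditional probability table for each variable given its parents. The tables for $\mathcal L\cup\mathcal U$ apply in all regimes (extended stability). Those for $\mathcal A$ apply in the observational regime $o$. We require throughout:

**Condition 2.1 (Positivity).** $p(x;o)>0$ for every configuration $x$ of $\mathcal V$.

A *strategy* $e$ replaces the table of each action by a known table involving only observed parents. Let $\pi_e(x)$ be the product of these known tables.

For $B\subseteq\mathcal V$ define
$$Q_B(x)=\sum_u\ \prod_{U\in\mathcal U}p(u_U\mid \mathrm{pa}(U))\prod_{v\in B}p(x_v\mid\mathrm{pa}(v);o),$$
where parents are evaluated at $(x,u)$. Then $p(x;o)=Q_{\mathcal V}(x)$ and $p(x;e)=\pi_e(x)Q_{\mathcal L}(x)$.

### 2.2 Ambiguity

For any real function $c$ of $x$, put
$$\Psi(c)=\sum_x c(x)Q_{\mathcal L}(x).$$
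Taking $c=\pi_e k$ gives the *consequence* $\mathrm E\{k(Y);e\}$. The same notation covers a loss that depends on the whole history. Taking $c=(\pi_e-\pi_{e'})k$ gives the comparison of two strategies.

**Definition 2.1.** The *ambiguity* $\omega(c)$ is the supremum of the difference in $\Psi(c)$ between two models having the same observational distribution on $\mathcal V$. We call $\Psi(c)$ *identifiable* if $\omega(c)=0$.

Thus $\omega(c)/2$ is the smallest worst-case error attainable with unlimited observational data.

### 2.3 Obstructed sets

Call a directed path *hidden* if all its interior nodes, if any, are unobserved. For $v\in\mathcal V$, let $\mathrm{pa}^*(v)$ and $\mathcal U(v)$ be, respectively, the observed and the unobserved nodes having a hidden path to $v$. For a set of nodes we take unions.

Two observed nodes $v,w$ are *linked* if $\mathcal U(v)\cap\mathcal U(w)\ne\emptyset$. The *districts* of $B\subseteq\mathcal V$ are its components under the links between its members. A set with just one district is *connected*. A *sink* of $B$ is a member of $B\setminus\mathrm{pa}^*(B)$.

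A set is *accessible* if it can be obtained from $\mathcal V$ by repeatedly deleting a sink or passing to a district. By Lemma A.1, the observational distribution determines $Q_B$ for every accessible $B$.

For $S\subseteq\mathcal L$, let $D(S)$ be the smallest subset of $\mathcal L$ that contains $S$ and satisfies $\mathrm{pa}^*(D(S))\cap\mathcal L\subseteq D(S)$. Let
$$T(S)=\mathrm{pa}^*(D(S))\cap\mathcal A.$$
By Lemma A.1, the distribution of $S$ under the static strategy $a$ is
$$m_S=\sum_{l_{\mathcal L\setminus S}}Q_{\mathcal L}=\sum_{l_{D(S)\setminus S}}\ \prod_{C\text{ a district of }D(S)}Q_C, \tag{2}$$
and it depends on $a$ only through $a_{T(S)}$.

**Definition 2.2.** The set $S$ is *obstructed* if some district of $D(S)$ is not accessible.

This is the familiar obstacle to identifying $m_S$. It can be checked in polynomial time, and subsets of unobstructed sets are unobstructed (Lemma A.2).

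## 3. Which strategies are identifiable?

### 3.1 Interactions

For $S\subseteq\mathcal L$ and $T=T(S)$, define the *$S$-interaction* of $c$ by
$$I_Sc(l_S,a_T)=\sum_{a_{\mathcal A\setminus T}}\ \sum_{R\subseteq S}(-1)^{|S\setminus R|}\,c(l_R,0_{\mathcal L\setminus R},a). \tag{3}$$
This is a factorial interaction with baseline $0$, taken after summing out the actions on which $m_S$ does not depend.

By Möbius inversion, the inner sums in (3) add up over all $S$ to $c(l,a)$. Multiplying by $Q_{\mathcal L}$ and summing over $x$ gives
$$\Psi(c)=\sum_{S\subseteq\mathcal L}\ \sum_{l_S,\,a_{T(S)}}I_Sc(l_S,a_{T(S)})\;m_S(l_S,a_{T(S)}). \tag{4}$$
So $\Psi(c)$ is identifiable if the obstructed sets contribute no terms. To prove the converse we must exclude cancellation among the unidentifiable terms.

### 3.2 A construction

The following lemma uses independent signs on the edges of a spanning tree. The device comes from the parity constructions of Shpitser and Pearl (2006) and the perturbation argument of Evans (2018).

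**Lemma 3.1.** *For $v\in\mathcal V$ let $q_v(x_v\mid x_{\mathrm{pa}^*(v)})$ be a strictly positive conditional distribution. Let $K$ be connected, and let $r$ be a function of $x_{K\cup\mathrm{pa}^*(K)}$ that sums to zero over each sink of $K$. For all sufficiently small $\delta>0$ there is a model, with strictly positive tables for all observed variables, in which*
$$Q_B=\prod_{v\in B}q_v+\delta\,[K\subseteq B]\;r\prod_{v\in B\setminus K}q_v\qquad(B\subseteq\mathcal V). \tag{5}$$

**Proof.** Let $H$ be the set of sinks of $K$. Let $Z$ be the set of configurations $z$ of $K\cup\mathrm{pa}^*(K)$ with $z_v\neq0$ for all $v\in H$. For $z\in Z$ and $v\in K$ choose $z'_v\ne z_v$, taking $z'_v=0$ if $v\in H$, and set
$$r_{v,z}=\big([x_v=z_v]-[x_v=z'_v]\big)\,[x=z\text{ on }\mathrm{pa}^*(v)].$$
Since $K\setminus H\subseteq\mathrm{pa}^*(K)$,
$$\prod_{v\in K}r_{v,z}=[x=z\text{ on }\mathrm{pa}^*(K)]\prod_{v\in H}\big([x_v=z_v]-[x_v=0]\big).$$
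It follows that
$$r=\sum_{z\in Z}r(z)\prod_{v\in K}r_{v,z}, \tag{6}$$
because the two sides agree on $Z$ and both sum to zero over each sink.

Choose a spanning tree of links on $K$. For each tree edge $h=\{v,w\}$ and each $z\in Z$, generate an independent fair sign $\xi_{h,z}$ at a node of $\mathcal U(v)\cap\mathcal U(w)$. Let the value of every unobserved node consist of the signs generated there, together with copies of the values of its parents. Each observed $v$ can then read, along fixed hidden paths, both $x_{\mathrm{pa}^*(v)}$ and the signs on its own tree edges.

Choose numbers $\epsilon_{v,z}$ of modulus $|\delta r(z)|^{1/|K|}$ with $\prod_{v\in K}\epsilon_{v,z}=\delta r(z)$. Give each observed $v\notin K$ the table $q_v$, and each $v\in K$ the table
$$q_v+\sum_{z\in Z}\epsilon_{v,z}\,r_{v,z}\prod_{h\ni v}\xi_{h,z}.$$
This sums to one over $x_v$, and is positive for small $\delta$.

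Now $Q_B$ is the mean, over the signs, of the product of the tables for $B$. Each term in the expansion of that product assigns to every $v\in K$ either an index $z$ or nothing, and assigns nothing when $v\notin B$. Its mean is zero unless the two ends of every tree edge have the same assignment. The surviving terms are therefore the one with no indices and, if $K\subseteq B$, those with a common index throughout $K$. By (6) they add up to (5). ∎

### 3.3 The criterion

**Theorem 3.2.** *In the setting of §2, $\Psi(c)$ is identifiable if and only if $I_Sc\equiv0$ for every obstructed $S\subseteq\mathcal L$. When it is not identifiable, this is witnessed by two models in which all observed variables have strictly positive tables.*

**Proof.** Sufficiency follows from (2) and (4).

Conversely, suppose that $S$ is obstructed and $I_Sc(l_S,a_T)\ne0$. Write $D=D(S)$, and let $C$ be an inaccessible district of $D$. By Lemma A.2 there is a connected $F\supsetneq C$ whose sinks all lie in $C$.

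The set $F$ contains an action. Indeed, every node of $F$ leads, by $\mathrm{pa}^*$ relations within $F$, to a sink of $F$. Hence $F\subseteq\mathcal L$ would imply $F\subseteq D$, and $C$ could not be a district of $D$.

Put $z=(l_S,0_{\mathcal L\setminus S},a_T)$. Let $z'_v=0$ for $v\in S$ and $z'_v=1$ for $v\in D\setminus S$. For $v\in D$ define
$$r_v=\big([x_v=z_v]-[x_v=z'_v]\big)\,[x=z\text{ on }\mathrm{pa}^*(v)\setminus S].$$
The sets $\mathrm{pa}^*(v)\setminus S$, for $v\in D$, have union $(D\setminus S)\cup T$. Consequently
$$\sum_x c(x)\prod_{v\in D}r_v\prod_{v\in\mathcal L\setminus D}[x_v=0]=I_Sc(l_S,a_T)\ne0. \tag{7}$$
Each $r_v$ is a multiple of the difference of two strictly positive conditional distributions. Each $[x_v=0]$ is a limit of such distributions. By multilinearity and continuity, (7) therefore implies that there are strictly positive $q_v$, for $v\in\mathcal L\setminus C$, such that
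$$\gamma:=\sum_x c(x)\prod_{v\in C}r_v\prod_{v\in\mathcal L\setminus C}q_v\ne0.$$
Choose the remaining $q_v$ to be uniform, and write $r=\prod_{v\in C}r_v$.

Apply Lemma 3.1 twice, with the same small $\delta$: to the pair $(C,r)$, and to the pair $(F,\ r\prod_{v\in F\setminus C}q_v)$. In each case any sink $v$ lies in $C$, and $x_v$ occurs only in the factor $r_v$. So the hypothesis of the lemma holds. By (5), both models have
$$Q_{\mathcal V}=\prod_{v\in\mathcal V}q_v+\delta\, r\prod_{v\in\mathcal V\setminus C}q_v.$$
But $C\subseteq\mathcal L$, while $F\not\subseteq\mathcal L$. The perturbation thus appears in $Q_{\mathcal L}$ for the first model only, and the two values of $\Psi(c)$ differ by $\delta\gamma\neq0$. ∎

In particular, the identifiable strategies remain the same if we also demand the parent-child positivity of Dawid and Didelez (2010, Condition 7.2).

## 4. Examples

### 4.1 A chain of tests

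Let $\mathcal D_{n,N}$ have binary observed variables, in the order
$$A_0,\ W_1,\dots,W_n,\ A_1,\dots,A_N,\ Y.$$
The unobserved variables form a chain,
$$A_0\leftarrow U_0\to W_1\leftarrow U_1\to W_2\leftarrow\cdots\to W_n\leftarrow U_n\to Y.$$
In addition, each of $A_1,\dots,A_N$ has all earlier observed variables as parents, and every action is a parent of $Y$. Thus only the first action responds to unrecorded information.

Consider a strategy that sets $A_0=1$ and, given test results $w$, chooses $a=(a_1,\dots,a_N)$ with probability $\pi(a\mid w)$. Its mean response is $\Psi(c)$, where $c=[a_0=1]\,y\,\pi(a\mid w)$. With $|w|=\sum_jw_j$, put
$$b(a)=2^{-n}\sum_w(-1)^{|w|}\pi(a\mid w).$$

**Theorem 4.1.** *In $\mathcal D_{n,N}$, for any real function $\pi$ and the corresponding $c$,*
$$\omega(c)=\sum_a|b(a)|.$$

**Proof.** Here $D(S)=S$ for every $S$. The links form the path $A_0,W_1,\dots,W_n,Y$, and the only $\mathrm{pa}^*$ relation within it is from $A_0$ to $Y$. Suppose that $C\subseteq\mathcal L$ is connected, and that a connected $F\supsetneq C$ has all its sinks in $C$. Then $F\setminus C=\{A_0\}$ and $Y\in F$, so $F$ is the whole path and $C=\mathcal L$. The whole path does have this property. By Lemma A.2, the only obstructed set is $\mathcal L$.

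We have $T(\mathcal L)=\mathcal A$, and the only possibly nonzero values of $I_{\mathcal L}c$ are $(-2)^nb(a)$. Replacing $\pi(a\mid w)$ by $\pi(a\mid w)-(-1)^{|w|}b(a)$ therefore gives an identifiable quantity. The part of $\Psi(c)$ that has been removed is
$$\sum_a b(a)\,\mathrm E\{(-1)^{|W|}Y;\ \text{static strategy }(1,a)\}.$$
The distribution of $W$ is the same in every regime. So each expectation lies between $-p(|W|\text{ odd};o)$ and $p(|W|\text{ even};o)$, an interval of length one that is fixed by the data. This proves the upper bound.

For the lower bound, let $U_1,\dots,U_n$ be fair bits, and let $U_0$ and a noise bit $\eta$ each equal $1$ with probability $\epsilon$, all independently. Under $o$, let $A_0=U_0$ and let the later actions be independent fair bits. Put $\phi(a)=[b(a)<0]$ and $W_j=U_{j-1}\oplus U_j$ for $j\ge2$, where $\oplus$ is addition modulo 2. Complete two models by
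$$\begin{aligned}
M&:\quad W_1=U_0\oplus U_1, & Y&=U_n\oplus A_0\oplus\phi(A_1,\dots,A_N)\oplus\eta;\\
M'&:\quad W_1=U_1, & Y&=U_n\oplus\phi(A_1,\dots,A_N)\oplus\eta.
\end{aligned}$$
In both, $W$ is uniform and independent of $U_0$, and under $o$ we have $Y=|W|\oplus\phi\oplus\eta$. The observational distributions are therefore equal and positive.

When $A_0$ is set to $1$, this expression for $Y$ is unchanged in $M'$, but acquires the extra term $1\oplus U_0$ in $M$. As $\epsilon\to0$, the difference between the two values of $\Psi(c)$ tends to
$$2^{-n}\sum_{w,a}(-1)^{|w|+\phi(a)}\pi(a\mid w)=\sum_a|b(a)|.\qquad∎$$

### 4.2 One further treatment

Take $N=1$, and let the rule $g(w)$ be the probability of giving the second treatment. By Theorem 4.1 its ambiguity is $2^{1-n}\left|\sum_w(-1)^{|w|}g(w)\right|$.

**Example 4.1.** For three tests we obtain the following values.

| Treat when | Ambiguity |
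|---|---|
| the tests do not all agree | 0 |
| any test is positive | 1/4 |
| all tests are positive | 1/4 |
| a majority of tests are positive | 1/2 |
| an odd number of tests are positive | 1 |

All five rules depend on all three tests. Any sound criterion that sees only the arrows must therefore reject the first rule along with the others. Nor can that rule always dispense with some test: at $w=(0,0,0)$, changing any one result changes the decision.

The first rule is the second minus the third. Hence the data determine which of those two strategies is better, and by how much, although the consequence of neither is identifiable. ∎

The identifying formula can be expressed through $G$-recursion. A rule that ignores $W_j$ passes the graphical check of Dawid and Didelez (2010, §8.2.1) for the ordering
$$(W_1,\dots,W_{j-1},\ A_0,\ W_j,\dots,W_n,\ A_1,\ Y).$$
At $A_0$, the test $W_j$ is absent from the relevant ancestral graph, which breaks the chain. At $A_1$, all parents are conditioned on. Write $\psi(g)$ for the mean response under $g$, which is affine in $g$. The first rule of Example 4.1 is half the sum of the three pairwise disagreements. Its mean response is therefore
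$$\tfrac12\{\psi(w_1\oplus w_2)+\psi(w_1\oplus w_3)+\psi(w_2\oplus w_3)-\psi(0)\},$$
a signed combination of four $G$-recursions.

For large $n$, almost all identifiable non-randomized rules escape the graphical criteria. Such a rule is identifiable exactly when it treats equally many even and odd $w$, so there are $\binom{2^n}{2^{n-1}}$ of them. A sound criterion based on arrows can accept only rules that ignore some test, and there are at most $n2^{2^{n-1}}$ of those.

## 5. The lower bound

An instance of the *identifiability problem* consists of a diagram, the lists of values of its observed variables, a strategy $e$ given by rational tables, and a rational-valued function $k$ of $Y$. The question is whether $\mathrm E\{k(Y);e\}$ is identifiable.

### 5.1 Two inputs per action

**Theorem 5.1.** *The identifiability problem is $\mathsf{C_=P}$-complete. It remains so for the diagrams $\mathcal D_{n,N}$, with $k(y)=y$ and non-randomized strategies in which each action consults at most two earlier variables.*

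**Proof.** *Membership.* Multiply $c=\pi_ek$ by the product of all denominators in the input, so that it becomes integer-valued. By Theorem 3.2, identifiability is equivalent to
$$\sum_{S\subseteq\mathcal L}[S\text{ is obstructed}]\sum_{l_S,\,a_{T(S)}}\{I_Sc(l_S,a_{T(S)})\}^2=0.$$
Expand each square using (3). The result is a sum of polynomial-time computable integers, indexed by strings of polynomial length.

*Hardness.* Let $\Gamma$ be a circuit of two-input gates, whose output is the last gate. We first construct binary variables $w_1,\dots,w_{n-1}$ and constraints $\varphi_1,\dots,\varphi_t$, each involving at most two variables, such that
$$\sum_{w_1,\dots,w_{n-1}}(-1)^{w_1+\dots+w_{n-1}}\prod_{j=1}^t\varphi_j(w)=\sum_x(-1)^{\Gamma(x)}. \tag{8}$$
We identify each constraint with its indicator. The method is inclusion–exclusion, as is usual in reductions to counting with two-variable clauses (see, for example, Bannach et al., 2025).

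Introduce a variable $z_i$ for each input and each gate of $\Gamma$. For each of these except the output, introduce a twin $z'_i$ with the constraint $z'_i=z_i$. The signs of twins cancel, leaving only the sign of the output.

Next, consider each gate, and each assignment $\beta$ to that gate and its inputs that violates its truth table. Introduce a variable $s_\beta$ and, for each of the at most three variables $z_i$ concerned, the constraint "$s_\beta=1$ implies $z_i=\beta_i$". Summing over $s_\beta$ with sign $(-1)^{s_\beta}$ produces the factor $1-[z\text{ agrees with }\beta]$. The product of these factors retains exactly the correct evaluations of the circuit, one for each input $x$. This proves (8).

Now regard these variables as tests, and add one further test $W_n$. With $N=2t+1$, define a strategy in $\mathcal D_{n,N}$ by $A_0=1$ and
$$\begin{aligned}
A_j&=\varphi_j(W) &&(1\le j\le t),\\
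A_{t+1}&=A_1,\\
A_{t+j}&=A_{t+j-1}A_j &&(2\le j\le t),\\
A_{2t+1}&=A_{2t}W_n.
\end{aligned}$$
Each action consults at most two variables, and the construction takes polynomial time.

Fix an action sequence $a$, and consider the set of test results that produce it. If $a_j=0$ for some $j\le t$, this set is closed under flipping $w_n$, so $b(a)=0$. Otherwise the set is empty unless $a_1=\dots=a_{2t}=1$. In that case it consists of the solutions of the constraints, with $w_n=a_{2t+1}$. By (8),
$$b(a)=(-1)^{a_{2t+1}}\,2^{-n}\sum_x(-1)^{\Gamma(x)}.$$
By Theorem 4.1, the consequence is identifiable if and only if $\Gamma$ satisfies (1). ∎

**Corollary 5.2.** *Unless the polynomial hierarchy collapses, the identifiability problem lies at no level of that hierarchy. In particular, neither identifiability nor non-identifiability then has, in all cases, a certificate of polynomial size that can be checked in polynomial time.*

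Under this assumption, no calculus with short, efficiently checkable derivations is sound and complete for given strategies. Nor can all failures be characterized by efficiently recognizable forbidden subgraphs. It would not suffice even to allow free answers to NP questions, such as whether some history makes an action depend on a particular test.

### 5.2 One input per action

The number two in Theorem 5.1 is the smallest possible, unless $\mathsf P=\mathsf{C_=P}$.

**Theorem 5.3.** *For non-randomized strategies in which each action consults at most one variable, the identifiability problem is solvable in polynomial time, in every diagram.*

**Proof.** Subtracting a constant, we may take $k(0)=0$. The case $k\equiv0$ is trivial, so exclude it. By substitution, each action is either constant or a non-constant function $f_i$ of a single covariate other than $Y$. Writing $f_i$ for the constant actions too, we have for any $T\subseteq\mathcal A$
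$$\sum_{a_{\mathcal A\setminus T}}c(l,a)=k(y)\prod_{A_i\in T}[a_i=f_i(l)]. \tag{9}$$
Call $S$ *active* if $Y\in S$ and every other member of $S$ is the argument of a non-constant $f_i$ with $A_i\in T(S)$.

If $S$ is not active then $I_Sc\equiv0$. Either $Y$ is held at $0$, or (9) with $T=T(S)$ does not involve some member of $S$.

If $S$ is active, choose $y$ with $k(y)\neq0$. For each other $v\in S$, choose $l_v$ so that some $f_i$ with $A_i\in T(S)$ differs at $l_v$ and at $0$. Let $a_{T(S)}$ be the actions prescribed at $(l_S,0)$. Only the term $R=S$ then survives in (3), so $I_Sc\not\equiv0$.

Since $T(S)$ increases with $S$, a union of active sets is active. The largest active set is found by starting from $\mathcal L$ and repeatedly discarding covariates that violate the definition. By Theorem 3.2 and Lemma A.2, the consequence is identifiable exactly when this one set is unobstructed. ∎

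## 6. The size of the ambiguity

A strategy that is not identifiable may still be nearly so. We now construct diagrams in which any prescribed pattern of tests can safely be consulted, and find the ambiguity of every rule.

### 6.1 Diagrams from networks

A *network* is a connected undirected graph with two non-adjacent terminals $s$ and $t$, whose other nodes carry labels from $\{1,\dots,n\}$. Let $\mathcal J$ be the family of label sets $J$ for which no path from $s$ to $t$ has all its interior labels in $J$. Every family that is closed under subsets, contains $\emptyset$ and omits $\{1,\dots,n\}$ arises in this way: use one path for each minimal non-member.

The associated diagram has binary observed variables. These are an action $A_0$, a covariate $Z_i$ for each labelled node $i$, tests $W_1,\dots,W_n$, an action $A_1$, and $Y$. Its arrows are as follows.

* For each edge $h$ of the network, an unobserved $U_h$ points to the variables at its two ends. Here $s$ stands for $A_0$, and $t$ for all the tests.
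* A further unobserved $U^*$ points to all the tests and to $Y$.
* Each $Z_i$ points to the test named by its label, and $A_0$ points to every test.
* Every test points to $A_1$, and both actions point to $Y$.

Consider the strategy that sets $A_0=1$, and then $A_1=1$ with probability $g(W)$. Let $\omega_g$ be the ambiguity of its mean response. Let $\mathcal P$ be the linear span of the monomials $\prod_{j\in J}w_j$ for $J\in\mathcal J$.

**Theorem 6.1.** *For the diagram of any network, and any $g:\{0,1\}^n\to[0,1]$,*
$$\omega_g=2\min_{f\in\mathcal P}\max_w|g(w)-f(w)|.$$

**Proof.** Denote the minimum by $E$.

*Upper bound.* We claim that $S=\{W_j:j\in J\}\cup\{Y\}$ is unobstructed for $J\in\mathcal J$. Start from the district $\mathcal V\setminus\{A_1\}$. Delete as sinks the tests outside $J$, and then the $Z_i$ with labels outside $J$. What remains is $D(S)\cup\{A_0\}$. Since $J\in\mathcal J$, the district of $A_0$ in this set contains neither a test nor $Y$. So $A_0$ is a sink of that district and can be deleted from it. All districts of $D(S)$ are thus accessible.

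Extend the mean response $\psi(g)$ affinely to all real functions $g$. For $f\in\mathcal P$, the nonzero interactions are confined to subsets of the sets $S$ just considered. Hence $\psi(f)$ is identifiable.

Let $q(w,a)$ be the probability that $W=w$ and $Y=1$ under the static strategy $(1,a)$. The distribution of $W$ does not depend on $a$, so $\sum_w|q(w,1)-q(w,0)|\le1$. For the minimizing $f$, in every model,
$$|\psi(g)-\psi(f)|=\Big|\sum_w\{g(w)-f(w)\}\{q(w,1)-q(w,0)\}\Big|\le E.$$
Therefore $\omega_g\le2E$.

*Lower bound.* Suppose $E>0$. By linear programming duality there is a function $\lambda$, orthogonal to $\mathcal P$, with $\sum_w|\lambda(w)|=1$ and $\sum_w\lambda(w)g(w)=E$. As $\mathcal P$ contains the constants, $\mu=2\lambda^+$ and $\nu=2\lambda^-$ are probability distributions. They have the same margin on each $J\in\mathcal J$, and their means of $g$ differ by $2E$. (Bogdanov et al., 2016, use this duality in secret sharing.) Mix each with the uniform distribution, giving the latter weight $\epsilon$.

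Define two models that differ only in whether $U^*\in\{0,1\}^n$ has the first or the second of these distributions.

* The $U_h$ are independent bits, each equal to $1$ with probability $\epsilon$.
* Under $o$, $A_0=1$ exactly when all the $U_h$ at $s$ equal $1$, and $A_1$ is a fair bit.
* If the $U_h$ at node $i$ are not all equal, then $Z_i=1$. Otherwise $Z_i=1$ with probability $\epsilon$.
* The test $W_j$ copies $U_j^*$ if $A_0=1$, all the $U_h$ at $t$ equal $0$, and all the $Z_i$ with label $j$ equal $0$. Otherwise it is a fair bit.
* $Y=A_1$ with probability $1-\epsilon$.

Both models satisfy Condition 2.1. Any $(a_0,z)$ can occur, with every $U_h$ equal to $a_0$, and any $(w,a_1,y)$ can follow.

Under $o$, condition on $A_0$ and on all the $U_h$ and $Z_i$. These are independent of $U^*$, and they determine the set $J$ of tests that copy $U^*$. Suppose $J\notin\mathcal J$. Then $A_0=1$, and some path from $s$ to $t$ has $Z_i=0$ at all its interior nodes. The $U_h$ along that path must all be equal, yet the first is $1$ and the last is $0$. This contradiction shows that $J\in\mathcal J$. The two observational distributions are therefore equal.

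Under the strategy, with probability tending to one as $\epsilon\to0$, all the $U_h$ and $Z_i$ are $0$, so that $W=U^*$, and also $Y=A_1$. The two mean responses then differ by an amount tending to $2E$. ∎

### 6.2 Polynomial degree

Valiant (1984) showed that the majority function has monotone Boolean formulae of polynomial size. By fixing some inputs, so does the statement "more than $d$ of $n$ inputs equal $1$". Read such a formula as a series–parallel arrangement of switches. Take the switches as labelled nodes, join two when they meet at a junction, and join $s$ and $t$ to those at the two ends. This gives a network with $\mathcal J=\{J:|J|\le d\}$.

**Corollary 6.2.** *For $1\le d<n$ there is a diagram of size polynomial in $n$ in which $\omega_g$ is twice the error of the best uniform approximation to $g$ by a polynomial of degree at most $d$. In particular, the mean response under $g$ is identifiable if and only if the multilinear polynomial representing $g$ has degree at most $d$.*

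**Example 6.1.** In this diagram the parity of any $d+1$ tests has ambiguity $1$. A sound criterion based on arrows can therefore allow no more than $d$ tests to be consulted. Three rules that consult all $n$ tests behave very differently.

1. Compose the rule "not all three agree" with itself to depth $r$, as in Nisan and Szegedy (1994). The result has $n=3^r$ inputs and degree $2^r$, so it is identifiable when $d=2^r$. At $w=0$, every one of its inputs is decisive.
2. Consider the rule "treat if any test is positive". With $T_d$ the Chebyshev polynomial, approximate it by
$$1-\frac{T_d\{(n-|w|)/(n-1)\}}{T_d\{n/(n-1)\}}.$$
Since $|T_d|\le1$ on $[0,1]$ and $T_d(1+u)\ge1+d^2u$ for $u\geq0$, the ambiguity is at most $2n/d^2$.
3. Approximating majority to within $1/3$ requires degree of order $n$ (Paturi, 1992). Its ambiguity therefore exceeds $2/3$ for large $n$ whenever $d=o(n)$.

Thus, when $d$ is about $n^{2/3}$, the consequence of the second rule is determined with vanishing error, while that of the third can remain largely undetermined. ∎

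## 7. Discussion

### 7.1 How far can graphical checks be improved?

Graphical criteria remain appropriate when every strategy with given inputs has to be evaluated, as in the search for an optimal strategy (Dawid and Didelez, 2008). For one proposed guideline, or the comparison of two, they can miss almost all identifiable cases. Theorem 3.2 describes exactly what can be recovered, and (4) supplies the formula. Theorem 5.1 shows that recognizing all these cases is as hard as exact counting.

### 7.2 Limitations

Identifiability and ambiguity have been defined over all positive models. A particular observational distribution may be more informative than the worst case, and parametric restrictions may also help. We have not treated continuous variables or estimation from finite samples.

In the extremal models of Theorems 4.1 and 6.1, the first action is observationally a function of its unobserved parents. The numerical values of the ambiguity are thus established under Condition 2.1, rather than under parent-child positivity. Theorem 3.2 and the results of §5 hold whether or not the latter is also imposed.

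Finally, the nonzero ambiguities in the proof of Theorem 5.1 can be exponentially small. If a rule may be given as a circuit, it is still coNP-hard to distinguish ambiguity $0$ from ambiguity $1$. To see this, apply Theorem 6.1 to the network with one interior node, labelled $1$, and to $g=w_1\Gamma(w_2,\dots,w_n)$. The ambiguity is $1$ if $\Gamma$ is satisfiable and $0$ otherwise. We have not determined the exact complexity of approximating the ambiguity.

## Appendix A. Two lemmas on districts

These lemmas are essentially due to Tian and Pearl (2002) and Shpitser and Pearl (2006). We give proofs in our notation.

**Lemma A.1.** *Let $B\subseteq\mathcal V$.*

1. *$Q_B$ depends only on $x_{B\cup\mathrm{pa}^*(B)}$, and is the product of $Q_C$ over the districts $C$ of $B$.*
2. *If $v$ is a sink of $B$, then $\sum_{x_v}Q_B=Q_{B\setminus\{v\}}$.*
3. *If $Q_B>0$, then for each district $C$ of $B$ the function $Q_C$ is positive and determined by $Q_B$.*

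**Proof.** Unobserved nodes outside $\mathcal U(B)$ have no children in $B\cup\mathcal U(B)$, so they can be summed out in reverse topological order. The only observed variables in the remaining factors are those in $B\cup\mathrm{pa}^*(B)$. Different districts involve disjoint sets $\mathcal U(C)$, which gives (1). If $v$ is a sink, then $x_v$ now occurs only in its own table, which gives (2).

For (3), order $B$ topologically as $v_1,v_2,\dots$, and put $B_i=\{v_1,\dots,v_i\}$. By (2), each $Q_{B_i}$ is positive and determined by $Q_B$. By (1), if $v_i\in C$ then
$$Q_{B_i}/Q_{B_{i-1}}=Q_{C\cap B_i}/Q_{C\cap B_{i-1}}.$$
The product of these ratios over $v_i\in C$ is $Q_C$. ∎

**Lemma A.2.** *A connected set $C$ is inaccessible if and only if some connected $F\supsetneq C$ has all its sinks in $C$. This can be decided in polynomial time. Moreover, every subset of an unobstructed set is unobstructed.*

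**Proof.** Start from $\mathcal V$. For as long as this makes the set smaller, delete a sink outside $C$ or pass to the district containing $C$. The process ends at a connected $F\supseteq C$ whose sinks lie in $C$. If $F=C$, then $C$ is accessible.

Conversely, suppose some connected $F\supsetneq C$ has its sinks in $C$. If $B\supseteq F$, then any sink of $B$ lying in $F$ is in $C$, and the district of $B$ containing $C$ contains $F$. So every sequence of operations that retains $C$ retains $F$, and $C$ is inaccessible. The process above therefore decides the question.

Finally, let $S\subseteq S'$ with $S'$ unobstructed. A district $C$ of $D(S)$ lies in an accessible district $C'$ of $D(S')$. No node of $C'\setminus D(S)$ belongs to $\mathrm{pa}^*(D(S))$, so these nodes can be deleted as sinks in reverse topological order. This leaves $C'\cap D(S)$, of which $C$ is a district. ∎
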